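\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\rms}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title{A Short Small-Gain Proof for Nonlinear-Gain\\
Distributed Zeroth-Order Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note concerns ZOOM-PB, the distributed zeroth-order method of Zhang,
Liu, Zhang, and Xie, in which each agent passes a sampled finite-difference
gradient through a fractional-power gain. We give a short, self-contained
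proof of its nonconvex stationarity rate $\cO(\sqrt{p/(nT)})$ and its
consensus rate $\cO(n/T)$. The proof solves for one number $U$, which
measures the root-mean-square size of the local estimates. Network forcing,
averaged noise, and the distortion caused by the gain are each at most a
small multiple of $U$. This leads to $U\le\cO(\sqrt p)+U/2$, and both rates
follow. No Lyapunov function, alignment estimate, or variance formula for the
estimator is needed. Weighting the rounds gives the Polyak--{\L}ojasiewicz
theorem as well. Our hypotheses are slightly weaker than the original ones,
and the stepsize threshold is explicit.
\end{abstract}

\section{Introduction}

In distributed zeroth-order (ZO) optimization, $n$ agents on a graph use
sampled function values and messages from their neighbors to solve
\begin{equation}\label{eq:prob}
 \min_{x\in\RR^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),
 \qquad f_i(x)=\EE[F_i(x,\xi_i)].
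\end{equation}
The ZOOM-PB method of Zhang, Liu, Zhang, and Xie~\cite{source} transforms
every entry $g$ of a local gradient estimate by
\begin{equation}\label{eq:map}
\begin{aligned}
 \mathcal A_\beta(g)&=(1-\beta)g+\beta\mathcal P(g),\\
 \mathcal P(g)&=\tau^{1-\gamma}\sgn(g)|g|^\gamma,
\end{aligned}
\end{equation}
where $\gamma\in[1/2,1]$, $\tau>0$, and $\beta\in[0,1]$. Here $\mathcal P$ is
a scaled form of the powerball map~\cite{powerball}. It does not commute with
averaging, so it biases the direction in which the network moves. The main
theorem of~\cite{source} says that the stationarity rate
$\cO(\sqrt{p/(nT)})$ over $T$ rounds survives this bias when $\beta^2$ is at
most of the order of the stepsize divided by $n$. A second theorem treats the
Polyak--{\L}ojasiewicz (PL) case.

We reprove both theorems, with three simplifications. First, one envelope
bounds both the transformed estimate and its distortion. Since independence
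across agents survives the transformation, the same envelope bounds the
noise of the network average, and only one moment has to be estimated.
Second, we compare each vector of finite differences directly with the sample
gradient at the network mean. This one comparison gives both the size and the
bias of the estimate, for either difference formula. Third, we use norms in
place of squared norms, over agents and over time. Errors then add by the
triangle inequality, and the coupling between descent and consensus reduces
to a linear inequality in one unknown. Table~\ref{tab:compare} lists the
steps that are replaced.

The envelope is the only property of~\eqref{eq:map} that we use.

\begin{proposition}\label{prop:gain}
For every $g\in\RR$,
\[
 |\mathcal A_\beta(g)|\le\tau+|g|,\qquad
 |\mathcal A_\beta(g)-g|\le\beta(\tau+|g|).
\]
\end{proposition}
\begin{proof}
The number $|\mathcal P(g)|$ is a weighted geometric mean of $\tau$ and
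$|g|$. Hence $g$, $\mathcal P(g)$, and their convex combination all lie
between $0$ and $\sgn(g)(\tau+|g|)$. Finally,
$\mathcal A_\beta(g)-g=\beta(\mathcal P(g)-g)$.
\end{proof}

\begin{table*}[t]
\caption{The steps in the two proofs of the nonconvex theorem.}
\label{tab:compare}
\centering
\footnotesize
\begin{tabular}{@{}lll@{}}
\toprule
Step & Proof in~\cite[Lemma~1, Appendices A--C]{source} & Present proof\\
\midrule
Estimator & Bias, variance, and local and averaged second moments
 & One comparison, \eqref{eq:compare}\\
Nonlinear gain & Three moment bounds with four constants each
 & One envelope, \eqref{eq:envelope}\\
Mean direction & Raw and anchored alignment bounds from Young's inequality
 & Triangle inequality, \eqref{eq:bias}\\
Consensus & Squared recursion with a tuned Young parameter
 & Triangle inequality, \eqref{eq:X}\\
Coupling & Lyapunov function and successive reductions of the stepsize
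 & One linear inequality, \eqref{eq:loop}\\
\bottomrule
\end{tabular}
\end{table*}

\subsection{Relation to Existing Distributed ZO Analyses}

The algorithm, its rates, and the idea of treating the nonlinear term as a
perturbation of unknown sign are due to~\cite{source}, which contains the
only earlier proof known to us. Yi et al.~\cite{yi} obtained the same orders
for spherical probes without a nonlinear gain. Primal--dual methods with
coordinate probes and with a powerball map appear in~\cite{zodiac,zodiacpb}.

The general tools below are known. Our descent step is the usual one for
biased stochastic gradients; see Ajalloeian and
Stich~\cite[Sec.~4.1]{biased}. Bounding accumulated disagreement by
accumulated gradients is familiar from the first-order analyses of Lian et
al.~\cite{lian} and Xin et al.~\cite{xin}, and Koloskova et
al.~\cite{koloskova} use slowly growing weights in such sums. Closing a cycle
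of norm inequalities is the small-gain method of Zames~\cite{zames}, which
Nedi\'c, Olshevsky, and Shi~\cite{diging} applied to deterministic, strongly
convex distributed optimization. Our contribution is to route the oracle, the
gain, and the network through a single quantity, so that the cycle closes in
a few lines. None of the cited results is assumed.

\section{Problem Setup and Algorithm}

We keep the model of~\cite{source}. Let $L$ be the graph Laplacian, with
eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. In round $k$, agent $i$ holds
$x_{i,k}\in\RR^p$ and draws a sample $\xi_{i,k}$ and a set
$\mathcal S_{i,k}$ of $n_c$ coordinates. We write $\EE_k$ for expectation
given everything that precedes these draws.

\begin{assumption}\label{ass:graph}
The graph is undirected and connected, and $f$ has a finite minimum $f^*$.
\end{assumption}

\begin{assumption}\label{ass:smooth}
Almost surely, $F_i(\cdot,\xi_i)$ has an $L_f$-Lipschitz gradient.
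\end{assumption}

\begin{assumption}\label{ass:oracle}
For all $i$, $x$, and $\ell$,
\begin{align*}
 \EE[(\partial_\ell F_i(x,\xi_i)-\partial_\ell f_i(x))^2]&\le\zeta^2,\\
 \norm{\nabla f_i(x)-\nabla f(x)}&\le\varsigma.
\end{align*}
Given the past, the draws of round $k$ are independent, $\xi_{i,k}$ has the
law of $\xi_i$, and $\mathcal S_{i,k}$ is uniform.
\end{assumption}

The first-order Taylor remainder of $F_i(\cdot,\xi_i)$ between $x$ and $y$ is
at most $L_f\norm{y-x}^2/2$ in absolute value. Taking expectations shows that
$\nabla f_i=\EE[\nabla F_i]$, so $f$ is $L_f$-smooth too.

Let $e_\ell$ be the $\ell$th unit vector, and let $d_{i,k}\in\RR^p$ be the
vector of forward or of central difference quotients,
\[
 \frac{F(x+\delta e_\ell)-F(x)}{\delta}
 \quad\text{or}\quad
 \frac{F(x+\delta e_\ell)-F(x-\delta e_\ell)}{2\delta},
\]
where $F=F_i(\cdot,\xi_{i,k})$, $x=x_{i,k}$, and $\delta=\delta_{i,k}>0$. The
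agent evaluates only the entries in $\mathcal S_{i,k}$. With $\kappa=p/n_c$
and $\mathcal A_{\beta_k}$ acting entrywise, ZOOM-PB is the recursion
\begin{equation}\label{eq:alg}
\begin{aligned}
 g_{i,k}&=\kappa\sum_{\ell\in\mathcal S_{i,k}}(d_{i,k})_\ell\,e_\ell,
 \qquad s_{i,k}=\mathcal A_{\beta_k}(g_{i,k}),\\
 x_{i,k+1}&=x_{i,k}-\alpha\sum_{j=1}^nL_{ij}x_{j,k}-\eta_ks_{i,k}.
\end{aligned}
\end{equation}
The initial points and the parameters are deterministic. Throughout,
$0<\alpha<2/\lambda_n$, so that
\[
 \mu:=1-\max_{i\ge2}|1-\alpha\lambda_i|\in(0,1].
\]
A bar denotes the average over agents. Put
\[
 \chi_k=\frac1n\sum_i\norm{x_{i,k}-\bar x_k}^2,\qquad
 \Delta_k=\EE[f(\bar x_k)]-f^*,
\]
and measure the initial data by $W_0=n\Delta_0+\chi_0$.

\section{Convergence Results}

For a family $v=(v_1,\dots,v_n)$ of random vectors, define
\[
 \rms v=\Big(\frac1n\sum_i\EE\norm{v_i}^2\Big)^{1/2}.
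\]
A single vector is viewed as a constant family. The maps $v\mapsto\bar v$,
$v\mapsto v-\bar v$, and $v\mapsto\EE_kv$ are orthogonal projections, so they
do not increase this norm. We follow
\begin{gather*}
 G_k=\rms{\nabla f(\bar x_k)},\qquad X_k=\rms{x_k-\bar x_k},\\
 U_k=\tau\sqrt p+\rms{g_k},
\end{gather*}
and abbreviate
\begin{gather*}
 D_k=L_f\sqrt p\,\max_i\delta_{i,k},\qquad
 \theta_k=\beta_k+\sqrt{L_f\eta_k/n},\\
 \sigma=\tau\sqrt p+\sqrt\kappa\,(\zeta\sqrt p+\varsigma).
\end{gather*}

\begin{lemma}\label{lem:key}
Let Assumptions~\ref{ass:graph}--\ref{ass:oracle} hold, with
$0<\eta_k\le1/L_f$ and $\beta_k\in[0,1]$. Then the quantities above are
finite, and
\begin{subequations}\label{eq:key}
\begin{align}
 U_k&\le\sigma+\sqrt\kappa\,(G_k+L_fX_k+D_k),\label{eq:U}\\
 X_{k+1}&\le(1-\mu)X_k+\eta_kU_k,\label{eq:X}\\
 G_k^2&\le\frac{2}{\eta_k}(\Delta_k-\Delta_{k+1})\notag\\
 &\quad+(L_fX_k+D_k+\theta_kU_k)^2.\label{eq:G}
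\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
We omit the index $k$ from vectors. Let $z_i=\nabla F_i(\bar x,\xi_{i,k})$.
By the mean value theorem, each difference quotient is a partial derivative
of $F_i(\cdot,\xi_{i,k})$ at a point within $\delta_{i,k}$ of $x_i$. Thus
$\norm{d_i-\nabla F_i(x_i,\xi_{i,k})}\le D_k$, and
\begin{equation}\label{eq:compare}
 \rms{d-z}\le L_fX_k+D_k.
\end{equation}
Assumption~\ref{ass:oracle} gives $\EE_k\bar z=\nabla f(\bar x)$ and
$\rms z\le G_k+\varsigma+\zeta\sqrt p$. Each entry of $d_i$ is kept with
probability $1/\kappa$ and multiplied by $\kappa$, so $\EE_kg=\EE_kd$ and
$\rms g=\sqrt\kappa\,\rms d$. This proves~\eqref{eq:U}.

Proposition~\ref{prop:gain} gives
\begin{equation}\label{eq:envelope}
 \rms s\le U_k,\qquad \rms{s-g}\le\beta_kU_k.
\end{equation}
In particular, square integrability passes from each iterate to the next, so
all quantities are finite. The next disagreement is
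$(I-\alpha L)(x-\bar x)-\eta_k(s-\bar s)$, and $I-\alpha L$ has norm $1-\mu$
on families with zero average. This proves~\eqref{eq:X}.

Let $m=\EE_k\bar s$. Averaging $(d-z)+(s-g)$ over agents and applying $\EE_k$
yields $m-\nabla f(\bar x)$. Hence
\begin{equation}\label{eq:bias}
 \rms{m-\nabla f(\bar x)}\le L_fX_k+D_k+\beta_kU_k.
\end{equation}
The $s_i$ are conditionally independent, so
$\rms{\bar s}^2\le\rms m^2+U_k^2/n$. The network mean moves by
$-\eta_k\bar s$. Smoothness and $L_f\eta_k\le1$ therefore give
\begin{align*}
 \frac2{\eta_k}(\Delta_{k+1}-\Delta_k)
 &\le-2\EE\langle\nabla f(\bar x),m\rangle+L_f\eta_k\rms{\bar s}^2\\
 &\le\rms{m-\nabla f(\bar x)}^2-G_k^2+\frac{L_f\eta_k}{n}U_k^2.
\end{align*}
Together with~\eqref{eq:bias}, this proves~\eqref{eq:G}.
\end{proof}

Given constants $\kappa_c\ge1$ and $\kappa_\beta>0$, fix $\bar\eta\in(0,1]$
such that
\begin{equation}\label{eq:etabar}
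 \sqrt{\kappa_c}\,\Big[(\kappa_\beta+\sqrt{L_f})\sqrt{\bar\eta}
 +\frac{8L_f}{\mu}\bar\eta\Big]\le\frac12.
\end{equation}
In both theorems, $\kappa\le\kappa_c$, $n\eta_k\le\bar\eta$, and
$\beta_k\le\kappa_\beta\sqrt{\eta_k/n}$. These conditions imply
\begin{equation}\label{eq:small}
 \sqrt\kappa\,\Big[\sup_k\theta_k+\frac{8L_f}{\mu}\sup_k\eta_k\Big]
 \le\frac12,
\end{equation}
so Lemma~\ref{lem:key} applies. Constants written as $C$ or hidden in
$\cO(\cdot)$ depend only on $\tau,L_f,\zeta,\varsigma,1/\mu$ and on those of
$\kappa_c,\kappa_\beta,\kappa_\delta,\kappa_\eta,C_W,a$ that occur in the
theorem. They do not depend on $n$, $p$, $T$, or $t_0$. In particular,
$\sigma=\cO(\sqrt p)$.

\begin{theorem}\label{thm:nonconvex}
Let Assumptions~\ref{ass:graph}--\ref{ass:oracle} hold, with
$p/n_c\le\kappa_c$, $W_0\le C_Wn$, and $T\ge n^3/(p\bar\eta^2)$. Take
\begin{gather*}
 \eta_k=\eta=\sqrt{\frac n{pT}},\qquad
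 0\le\beta_k\le\kappa_\beta\sqrt{\frac\eta n},\\
 \delta_{i,k}\le\frac{\kappa_\delta}{(pn(k+1))^{1/4}}.
\end{gather*}
Then
\begin{align}
 \frac1T\sum_{k<T}\EE\norm{\nabla f(\bar x_k)}^2
 &=\cO\Big(\sqrt{\frac p{nT}}\Big),\label{eq:rate}\\
 \frac1T\sum_{k<T}\EE[\chi_k]&=\cO\Big(\frac nT\Big).\label{eq:consensus}
\end{align}
\end{theorem}

\begin{proof}
The bound on $T$ says that $n\eta\le\bar\eta$. Let $U,X,G,D$ be the root mean
squares of $U_k,X_k,G_k,D_k$ over $0\le k<T$, and let
$\theta=\max_{k<T}\theta_k$. Apply the triangle inequality in $\RR^T$
to~\eqref{eq:key}, shifting the index in~\eqref{eq:X} and telescoping
in~\eqref{eq:G}:
\begin{subequations}\label{eq:avg}
\begin{align}
 U&\le\sigma+\sqrt\kappa\,(G+L_fX+D),\label{eq:avgU}\\
 \mu X&\le\sqrt{\chi_0/T}+\eta U,\label{eq:avgX}\\
 G&\le\sqrt{2\Delta_0/(\eta T)}+L_fX+D+\theta U.\label{eq:avgG}
\end{align}
\end{subequations}
With $\varepsilon=(p/(nT))^{1/4}$, the schedules give
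\[
 \frac1{\eta T}=\frac{p\eta}n=\varepsilon^2\le p,\qquad
 p\eta^2=\frac nT=n\eta\varepsilon^2\le\varepsilon^2,
\]
and $D^2\le2L_f^2\kappa_\delta^2\varepsilon^2$. Also $\Delta_0\le C_W$ and
$\chi_0\le C_Wn$. Substituting~\eqref{eq:avgG} and then~\eqref{eq:avgX}
into~\eqref{eq:avgU} yields
\begin{equation}\label{eq:loop}
 U\le\cO(\sqrt p)+\sqrt\kappa\,\Big(\theta+\frac{2L_f}{\mu}\eta\Big)U.
\end{equation}
By~\eqref{eq:small}, the coefficient of $U$ on the right is at most $1/2$, so
$U=\cO(\sqrt p)$. Now~\eqref{eq:avgX} gives $X=\cO(\sqrt{n/T})$, which
is~\eqref{eq:consensus}. Since $X$ and $\theta U$ are then both
$\cO(\varepsilon)$, \eqref{eq:avgG} gives $G=\cO(\varepsilon)$, which
is~\eqref{eq:rate}.
\end{proof}

This completes the proof of the main theorem. The PL rate follows from the
same lemma when later rounds receive more weight.

\begin{assumption}\label{ass:pl}
There is $\nu>0$ with $\norm{\nabla f(x)}^2\ge2\nu(f(x)-f^*)$ for all $x$.
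\end{assumption}

A gradient step with stepsize $1/L_f$ shows that
$\norm{\nabla f}^2\le2L_f(f-f^*)$. Hence $\nu\le L_f$ unless $f$ is constant,
in which case we take $\nu=L_f$.

\begin{theorem}\label{thm:pl}
Let Assumptions~\ref{ass:graph}--\ref{ass:pl} hold, with $p/n_c\le\kappa_c$,
$1<a\le\nu\kappa_\eta/2$, and $t_0\ge n\kappa_\eta/\bar\eta$. Write
$t_k=k+t_0$ and take
\[
 \eta_k=\frac{\kappa_\eta}{t_k},\quad
 0\le\beta_k\le\kappa_\beta\sqrt{\frac{\eta_k}n},\quad
 \delta_{i,k}\le\kappa_\delta\sqrt{\frac{\eta_k}n}.
\]
Then, with $q=1-\mu/2$ and for every $T\ge0$,
\begin{align}
 \EE[f(\bar x_T)-f^*]&\le\frac{CW_0}{n}\Big(\frac{t_0}{t_T}\Big)^a
 +\frac{Cp}{nt_T},\label{eq:pl}\\
 \EE[\chi_T]&\le2q^{2T}\chi_0+\frac{Cp}{t_T^2}
 +\frac{CW_0t_0^a}{nt_T^{a+2}}.\label{eq:plX}
\end{align}
\end{theorem}

\begin{proof}
Put $V_k=\sigma+\sqrt\kappa\,(G_k+D_k)$ and $B_k=L_fX_k+D_k+\theta_kU_k$.
Eliminating $U_k$ by~\eqref{eq:U} and using~\eqref{eq:small}, we get
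\begin{align}
 X_{k+1}&\le qX_k+\eta_kV_k,\label{eq:XV}\\
 B_k&\le2L_fX_k+D_k+\theta_kV_k.\label{eq:BV}
\end{align}
Moreover, $a/t_0\le L_f\eta_0/2\le\mu/32$, so Bernoulli's inequality gives
\begin{equation}\label{eq:slow}
 (t_k/t_{k+1})^{1+a/2}\ge1-2a/t_0\ge r:=1-\mu/4.
\end{equation}

Define $w_k=\eta_kt_{k+1}^a$ and $|v|_w^2=\sum_{k<T}w_kv_k^2$.
By~\eqref{eq:slow}, $r\sqrt{w_{k+1}}\le\sqrt{w_k}$. Thus~\eqref{eq:XV} gives
\[
 r|X|_w\le\sqrt{w_0\chi_0}+q|X|_w+|\eta V|_w.
\]
Solve for $|X|_w$, using $r-q=\mu/4$, and insert the result
in~\eqref{eq:BV}. The total coefficient of $|G|_w$ is at most $1/2$
by~\eqref{eq:small}. Since $\eta_k\le\sqrt{\eta_k/n}\le1$, the remaining
terms $D_k$ and $(\eta_k+\theta_k)(\sigma+\sqrt\kappa D_k)$ are
$\cO(\sqrt{p\eta_k/n})$. Therefore
\begin{equation}\label{eq:B}
\begin{gathered}
 |B|_w\le\tfrac12|G|_w+CQ,\\
 Q^2:=w_0\chi_0+\frac pn\sum_{k<T}w_k\eta_k.
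\end{gathered}
\end{equation}
Next, $t_{k+1}^a-t_k^a\le at_{k+1}^{a-1}\le\nu w_k/2$, so the PL condition
gives $(t_{k+1}^a-t_k^a)\Delta_k\le w_kG_k^2/4$. Multiply~\eqref{eq:G} by
$w_k$ and sum:
\[
 2t_T^a\Delta_T+\tfrac12|G|_w^2\le2t_0^a\Delta_0+|B|_w^2.
\]
By~\eqref{eq:B}, $|B|_w^2\le\frac12|G|_w^2+CQ^2$. The gradient terms cancel,
leaving $t_T^a\Delta_T\le t_0^a\Delta_0+CQ^2$. By~\eqref{eq:slow} and $a>1$,
\[
 w_0\le\frac{2t_0^a}n,\qquad
 \sum_{k<T}w_k\eta_k\le C\sum_{k<T}t_{k+1}^{a-2}\le Ct_T^{a-1}.
\]
This proves~\eqref{eq:pl}.

Finally, \eqref{eq:pl} and $G_k^2\le2L_f\Delta_k$ show that
\[
 \eta_kV_k\le h_k:=\frac C{t_k}
 \Big(p+\frac{W_0t_0^a}{nt_k^a}\Big)^{1/2}.
\]
By~\eqref{eq:slow}, $h_{k+1}\ge rh_k$, so induction in~\eqref{eq:XV} gives
$X_k\le q^kX_0+h_k/(r-q)$. Squaring proves~\eqref{eq:plX}.
\end{proof}

\begin{remark}\label{rem:strength}
Theorems~\ref{thm:nonconvex} and~\ref{thm:pl} contain Theorems~1 and~2
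of~\cite{source}. There, $\beta_k$ obeys an additional constant cap, and both
bounds on the radii are smaller by a factor $\sqrt p$. The threshold
$\bar\eta$ and the constant $c_V$ in the exponent $a=c_V\kappa_\eta$ are only
asserted to exist. Here~\eqref{eq:etabar} specifies $\bar\eta$, and any
$c_V\in(0,\nu/2]$ is allowed. The definition of $W_0$ in~\cite{source}
permits a fixed positive weight on $\chi_0$, which affects only the
constants.
\end{remark}

\begin{remark}\label{rem:general}
The exponent $\gamma$ enters none of the constants. The proofs hold unchanged
when $\mathcal P$ is any measurable map whose value at $g$ lies between $0$
and $\sgn(g)(\tau+|g|)$. Examples are clipping and the sign map
$g\mapsto\tau\sgn(g)$.
\end{remark}

\section{Conclusion}

The nonconvex guarantee for ZOOM-PB follows from the three norm
inequalities~\eqref{eq:avg}, which form a loop of gain at most $1/2$. They
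also explain the schedule $\beta_k=\cO(\sqrt{\eta_k/n})$: the nonlinear gain
and the averaged noise enter through the single coefficient
$\beta_k+\sqrt{L_f\eta_k/n}$, and the schedule keeps the first term within a
constant multiple of the second. Weighted sums give the PL guarantee. As
in~\cite{source}, all function values in one estimate share a sample, so
independent measurement noise is not covered.

\begin{thebibliography}{11}

\bibitem{source}
S.~Zhang, T.~Liu, H.~Zhang, and D.~Xie, ``Nonlinear-gain distributed
zeroth-order optimization for networked black-box control,'' extended
version, arXiv:2605.25306, 2026.

\bibitem{powerball}
Y.~Yuan, M.~Li, J.~Liu, and C.~Tomlin, ``On the powerball method: Variants of
descent methods for accelerated optimization,'' \emph{IEEE Control Systems
Letters}, vol.~3, no.~3, pp.~601--606, 2019.

\bibitem{yi}
X.~Yi, S.~Zhang, T.~Yang, and K.~H. Johansson, ``Zeroth-order algorithms for
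stochastic distributed nonconvex optimization,'' arXiv:2106.02958, 2021.

\bibitem{zodiac}
S.~Zhang, Y.~Dong, D.~Xie, L.~Yao, C.~P. Bailey, and S.~Fu, ``Convergence
analysis of nonconvex distributed stochastic zeroth-order coordinate
method,'' arXiv:2103.12954, 2021.

\bibitem{zodiacpb}
S.~Zhang and C.~P. Bailey, ``Accelerated zeroth-order algorithm for
stochastic distributed nonconvex optimization,'' arXiv:2109.03224, 2021.

\bibitem{biased}
A.~Ajalloeian and S.~U. Stich, ``On the convergence of SGD with biased
gradients,'' arXiv:2008.00051, 2020.

\bibitem{lian}
X.~Lian, C.~Zhang, H.~Zhang, C.-J. Hsieh, W.~Zhang, and J.~Liu, ``Can
decentralized algorithms outperform centralized algorithms? A case study for
decentralized parallel stochastic gradient descent,'' in \emph{Advances in
Neural Information Processing Systems}, 2017.

\bibitem{xin}
R.~Xin, U.~A. Khan, and S.~Kar, ``An improved convergence analysis for
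decentralized online stochastic non-convex optimization,'' arXiv:2008.04195,
2020.

\bibitem{koloskova}
A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, and S.~U. Stich, ``A unified
theory of decentralized SGD with changing topology and local updates,'' in
\emph{International Conference on Machine Learning}, 2020.

\bibitem{zames}
G.~Zames, ``On the input-output stability of time-varying nonlinear feedback
systems, Part~I,'' \emph{IEEE Transactions on Automatic Control}, vol.~11,
no.~2, pp.~228--238, 1966.

\bibitem{diging}
A.~Nedi\'c, A.~Olshevsky, and W.~Shi, ``Achieving geometric convergence for
distributed optimization over time-varying graphs,'' \emph{SIAM Journal on
Optimization}, vol.~27, no.~4, pp.~2597--2633, 2017.

\end{thebibliography}

\end{document}
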